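# A short proof of a corrected convergence theorem for a split equilibrium algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Yen, Muu and Huyen stated that their projection algorithm for split feasibility problems with paramonotone equilibria converges strongly in every Hilbert space. This statement is false, so it has no proof at full strength. We give a counterexample in $L^2(0,\infty)$, and another in $\mathbb R^2$ showing that the monotonicity hypothesis, read literally, is too weak. We then give a short proof of a corrected theorem. If a solution exists and that hypothesis is taken in the form used in the original argument, the other assumptions being unchanged, then the whole sequence converges weakly to a solution. In finite dimensions the convergence is strong.

## 1 Introduction and the Problem Statement

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $K\subseteq H_1$ is nonempty, closed and convex, and $f:K\times K\to\mathbb R$ vanishes on the diagonal. We write $\mathrm{Sol}(EP)$ for the set of solutions of the equilibrium problem

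$$\text{Find } x\in K:\quad f(x,y)\ge 0\quad\forall y\in K. \tag{EP}$$

For paramonotone $f$ in finite dimensions, Santos and Scheimberg [13] solve (EP) by projected subgradient steps of diminishing length.

A split feasibility problem, in the sense of Censor and Elfving [6], also constrains the image of $x$ under a bounded linear operator $A:H_1\to H_2$. Given a proper lower semicontinuous convex function $g$ on $H_2$, Yen, Muu and Huyen [15] study the problem

$$\text{Find } x\in \mathrm{Sol}(EP):\quad Ax\in\operatorname{argmin} g. \tag{SEO}$$

Their algorithm performs a step of [13], a proximal step of Moudafi and Thakur [10], and a Mann average. Their Theorem 1 asserts strong convergence to a solution under Assumptions (A1)–(A4) below, whenever a solution exists.

Related methods are known to converge only weakly. Examples were found by Baillon [2] for gradient flows, by Güler [7] for the proximal point method, and by Hundal [9] for alternating projections. Bauschke and Tung [3,4] recently gave simpler constructions based on a Gaussian curve.

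On the positive side, Alber, Iusem and Solodov [1] proved weak convergence of the projected subgradient method for convex minimization. The statements closest to ours are the weak convergence theorems of Muu and Le [11, Theorem 1] and Hieu [8, Theorem 3.4] for similar algorithms. In their arXiv versions, both proofs show that one weak cluster point is a solution, but give no argument for the other cluster points.

We show that **Theorem 1 of [15] is false as stated**, for two independent reasons.

- Strong convergence can fail even for $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ convex and Lipschitz, $g=0$, and exact subgradients (Example 1).
- Under the literal wording of (A3), the iterates can stay away from the only solution, even in $\mathbb R^2$ (Example 2).

Our Theorem 1 makes the two corresponding corrections. It assumes the form (A3′) of (A3) that the proof in [15] uses. It concludes weak convergence in general, and strong convergence when bounded subsets of $K$ are relatively compact.

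The proof consists of one inequality, used twice. At a solution, the inequality yields a weak cluster point that solves (SEO), as in [13,15]. At any other weak cluster point, a truncated form of it yields a contradiction. We need no projection onto the solution set, no Cauchy sequence argument, no lemma on limits of convex combinations, and no convergence of the averaging parameters. No result of [15] is used.

Section 2 contains two standard lemmas. Section 3 gives the algorithm, the convergence proof and the counterexamples.

## 2 Preliminaries

We take for granted the following textbook facts. The projection $P_K$ is nonexpansive. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, so lower semicontinuous convex functions are weakly lower semicontinuous.

**Lemma 1** (cf. [14]) *Let $s_k,d_k,e_k\ge0$ satisfy $s_{k+1}\le s_k-d_k+e_k$ and $\sum e_k<\infty$. Then $\{s_k\}$ converges and $\sum d_k<\infty$.*

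*Proof* The nonnegative sequence $s_k+\sum_{i\ge k}e_i$ decreases by at least $d_k$ at step $k$. □

Fix $\lambda>0$. With the normalization of [15], put

$$\operatorname{prox}_{\lambda g}(u):=\operatorname*{argmin}_{v\in H_2}\Big\{g(v)+\frac1\lambda\|v-u\|^2\Big\},\qquad R:=I-\operatorname{prox}_{\lambda g}.$$

**Lemma 2** *Let $q$ be a minimizer of $g$.*

(i) *$\langle Ru,u-q\rangle\ge\|Ru\|^2$ for all $u\in H_2$.*

(ii) *If $u_j\rightharpoonup \bar u$ and $\|Ru_j\|\to0$, then $\bar u$ minimizes $g$.*

*Proof* The optimality condition for $p=\operatorname{prox}_{\lambda g}(u)=u-Ru$ is $\frac2\lambda Ru\in\partial g(p)$. Hence

$$0\le g(p)-g(q)\le\tfrac2\lambda\langle Ru,\,u-Ru-q\rangle,$$

which gives (i). In (ii), the points $p_j=u_j-Ru_j$ converge weakly to $\bar u$, and the same inequality gives $g(p_j)\to g(q)$. Thus $g(\bar u)\le g(q)$. □

## 3 The Algorithm and its Convergence

Let $\partial_2^\epsilon f(x,x)$ be the $\epsilon$-subdifferential of $f(x,\cdot)$ at $x$. This set grows with $\epsilon$, and each of its elements $v$ satisfies

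$$\langle v,y-x\rangle\le f(x,y)+\epsilon\quad\forall y\in K. \tag{1}$$

These properties hold whether the subdifferential is taken on $K$ or for an extension of $f(x,\cdot)$ to $H_1$, and either convention may be used.

**Assumptions** The hypotheses of [15] are as follows.

**(A1)** For $x\in K$, the function $f(x,\cdot)$ is convex, lower semicontinuous and zero at $x$.

**(A2)** For each $\epsilon>0$, the map $x\mapsto\partial_2^\epsilon f(x,x)$ has nonempty values on $K$ and is bounded on bounded subsets of $K$.

**(A3)** If $z\in\mathrm{Sol}(EP)$ and $x\in K$, then $f(x,z)\le0$. If moreover $f(x,z)=f(z,x)=0$, then $x\in\mathrm{Sol}(EP)$.

**(A4)** For $y\in K$, the function $f(\cdot,y)$ is weakly upper semicontinuous on $K$.

Claim 3 of [15] also uses that $f(x,z)=0$ implies $f(z,x)\le0$ when $z$ is a solution. This does not follow from (A3). Adding this implication to (A3) gives exactly the following condition (compare [8, A4]).

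**(A3′)** If $z\in\mathrm{Sol}(EP)$ and $x\in K$, then $f(x,z)\le0$, with equality only if $x\in\mathrm{Sol}(EP)$.

In particular, (A3) and (A3′) are equivalent when $f$ is pseudomonotone in the usual sense, that is, when $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in K$.

### 3.1 Algorithm

**Algorithm 3.1** ([15]) Fix parameters such that

$$0\le a_k\le b<1,\quad 0<\xi\le\rho_k\le4-\xi,\quad \delta_k>\delta>0,\quad\beta_k>0,\quad\epsilon_k\ge0,$$

$$\sum_k\frac{\beta_k}{\delta_k}=\infty,\qquad\sum_k\beta_k^2<\infty,\qquad\sum_k\frac{\beta_k\epsilon_k}{\delta_k}<\infty. \tag{2}$$

*Step 0.* Pick $x_1\in K$.

*Step $k$.* Select $g_k\in\partial_2^{\epsilon_k}f(x_k,x_k)$ and put

$$\alpha_k=\frac{\beta_k}{\max\{\delta_k,\|g_k\|\}},\qquad y_k=P_K(x_k-\alpha_kg_k),\qquad r_k=R(Ay_k).$$

Set $\mu_k=\rho_k\|r_k\|^2/(2\|A^*r_k\|^2)$ if $A^*r_k\ne0$, and $\mu_k=0$ otherwise. Then put

$$z_k=P_K(y_k-\mu_kA^*r_k),\qquad x_{k+1}=a_kx_k+(1-a_k)z_k.$$

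**Remark 1** In the notation of [15], $h(y_k)=\frac12\|r_k\|^2$ and $\nabla h(y_k)=A^*r_k$. That paper also requires $\inf a_k>0$ and $a_k\to\frac12$. Our proof needs neither condition, and our counterexamples are compatible with both.

**Theorem 1** *Assume (A1), (A2), (A3′) and (A4), and let the solution set $S$ of (SEO) be nonempty. Then every sequence $\{x_k\}$ produced by Algorithm 3.1 converges weakly to a point of $S$. The convergence is strong if bounded subsets of $K$ are relatively compact, in particular if $\dim H_1<\infty$.*

Put

$$C:=\{w\in K: Aw\in\operatorname{argmin}g\},\qquad\tau_k:=2(1-a_k)\alpha_k,\qquad e_k:=2\alpha_k\epsilon_k+\beta_k^2.$$

Then $S=C\cap\mathrm{Sol}(EP)$. Since $\alpha_k\le\beta_k/\delta_k$, condition (2) gives $\sum e_k<\infty$.

The next lemma combines the usual estimates of [10,13]. We need it at all points of $C$, including those outside $S$.

**Lemma 3** *There is $c>0$ such that, for all $w\in C$ and all $k$,*

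$$\|x_{k+1}-w\|^2\le\|x_k-w\|^2+\tau_kf(x_k,w)-c\|r_k\|^2+e_k. \tag{3}$$

*Proof* By nonexpansiveness of $P_K$, inequality (1) and $\alpha_k\|g_k\|\le\beta_k$,

$$\|y_k-w\|^2\le\|x_k-\alpha_kg_k-w\|^2\le\|x_k-w\|^2+2\alpha_kf(x_k,w)+e_k.$$

Lemma 2(i) gives $\langle A^*r_k,y_k-w\rangle\ge\|r_k\|^2$. So if $r_k\neq0$, then $A^*r_k\ne0$ and $\mu_k\ge\xi/(2\|A\|^2)$. With $c_0:=\xi^2/(4+4\|A\|^2)$ we obtain

$$\begin{aligned}\|z_k-w\|^2&\le\|y_k-w\|^2-2\mu_k\|r_k\|^2+\mu_k^2\|A^*r_k\|^2\\&=\|y_k-w\|^2-\tfrac12(4-\rho_k)\mu_k\|r_k\|^2\le\|y_k-w\|^2-c_0\|r_k\|^2.\end{aligned}$$

The resulting bound also holds if $r_k=0$, since then $z_k=y_k$. Substituting both estimates into

$$\|x_{k+1}-w\|^2\le a_k\|x_k-w\|^2+(1-a_k)\|z_k-w\|^2$$

gives (3) with $c=(1-b)c_0$. □

*Proof of Theorem 1.*

**Claim 1:** *For each $z\in S$, the sequence $\{\|x_k-z\|\}$ converges and $\sum\tau_k|f(x_k,z)|<\infty$. The sequence $\{x_k\}$ is bounded, and its weak cluster points lie in $C$.*

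Since $f(x_k,z)\le0$, Lemma 1 applies to (3) with $w=z$. This gives the first sentence, the boundedness of $\{x_k\}$, and $r_k\to0$.

If $x_{k_j}\rightharpoonup w$, then $w\in K$. Also $Ay_{k_j}\rightharpoonup Aw$, because $\|y_k-x_k\|\le\beta_k\to0$. So $w\in C$ by Lemma 2(ii).

**Claim 2:** *If $J\subseteq\mathbb N$ and $\sum_{k\in J}\tau_k=\infty$, then $\{x_k\}_{k\in J}$ has a weak cluster point in $S$. This applies to $J=\mathbb N$.*

Fix $z\in S$. By Claim 1, there is a subsequence indexed in $J$ along which $f(x_k,z)\to0$ and $x_k\rightharpoonup\bar x\in C$. Then $f(\bar x,z)\ge0$ by (A4), so $\bar x\in S$ by (A3′).

By (A2), there is $L\ge\delta$ such that $\|g_k\|\le L$ whenever $\epsilon_k\le1$. For these $k$ we have $\max\{\delta_k,\|g_k\|\}\le L\delta_k/\delta$. Hence

$$\alpha_k\ge\frac\delta L\,(1-\epsilon_k)\frac{\beta_k}{\delta_k}\quad\text{for all }k,$$

the right side being negative when $\epsilon_k>1$. Now (2) and $\tau_k\ge2(1-b)\alpha_k$ give $\sum_k\tau_k=\infty$.

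**Claim 3:** *If $x^*\in S$ is a weak cluster point of $\{x_k\}$, then $x_k\rightharpoonup x^*$.*

Let $w$ be any weak cluster point, and put

$$\ell:=\lim_k\|x_k-x^*\|^2,\qquad d:=\|w-x^*\|^2,$$

$$t_k:=\|x_k-w\|^2=\|x_k-x^*\|^2+2\langle x_k-x^*,x^*-w\rangle+d.$$

Along subsequences, this identity shows that

$$t_k\to\ell+d\ \text{ if }x_k\rightharpoonup x^*,\qquad t_k\to\ell-d\ \text{ if }x_k\rightharpoonup w. \tag{4}$$

If $w\in S$, then $\{t_k\}$ converges by Claim 1, so $d=0$. Thus $x^*$ is the only weak cluster point in $S$. (This is Opial's argument [12].)

Now suppose that $d>0$, and let $J:=\{k:t_k<\ell\}$. By (4), no subsequence indexed in $J$ converges weakly to $x^*$. Claim 2 therefore forces $\sum_{k\in J}\tau_k<\infty$.

By (A4) and the boundedness of $\{x_k\}$, there is $M\ge0$ with $f(x_k,w)\le M$ for all $k$. Put $s_k:=\min\{t_k,\ell\}$. Since $w\in C$, we may use (3), and we get

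$$s_{k+1}\le t_{k+1}\le s_k+M\tau_k+e_k\quad(k\in J),\qquad s_{k+1}\le\ell=s_k\quad(k\notin J).$$

So $\{s_k\}$ converges by Lemma 1. But by (4) it has the two distinct cluster values $\ell$ and $\ell-d$. This contradiction shows that $w=x^*$ and proves the claim.

Claims 2 and 3 give weak convergence to a point of $S$. The last assertion of the theorem follows because a weakly convergent sequence in a norm-compact set converges in norm. □

**Remark 2** Controlling a trajectory during a set of times of finite total weight is an idea found in Bruck [5] and in [1]. The truncation $\min\{t_k,\ell\}$ implements it here without a bound of the form $\|x_{k+1}-x_k\|=O(\alpha_k)$, which the proximal step does not provide.

### 3.2 Two Counterexamples

In both examples $K=H_1=H_2$, $A=I$ and $g=0$. Then $S=\mathrm{Sol}(EP)$, and the algorithm reads

$$x_{k+1}=x_k-(1-a_k)\alpha_kg_k. \tag{5}$$

**Example 1** *In $L^2(0,\infty)$ there is a solvable problem satisfying (A1)–(A4) and (A3′), and a run of Algorithm 3.1 with $a_k=\frac12$ and $\epsilon_k=0$, that does not converge strongly.*

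As in [9,3,4], the iterates will follow a path that tends weakly to zero but stays away from zero in norm. We use exponentials in place of the Gaussian curve of [3,4], which makes the inner products rational.

*The bifunction.* For $n\ge1$ let $u_n(t):=e^{-nt}$, so that $\langle u_n,u_m\rangle=1/(n+m)$. Define

$$v_n:=\frac{2n+1}{2^n}\big[(2n+2)u_n-(2n+3)u_{n+1}\big],\qquad\varphi(x):=\sup_{n\ge1}\langle v_n,x\rangle.$$

Since $\|v_n\|\to0$, the function $\varphi$ is convex and Lipschitz with constant $L:=\sup_n\|v_n\|$, and $\varphi\ge0=\varphi(0)$.

Let $f(x,y):=\varphi(y)-\varphi(x)$. Then $S=\operatorname{argmin}\varphi$ contains $0$, and (A1), (A3), (A3′) are immediate. Assumption (A2) holds because $\epsilon$-subgradients of $\varphi$ exist and have norm at most $L$. Assumption (A4) holds because $\varphi$ is weakly lower semicontinuous.

Direct computation gives

$$\langle v_n,u_m\rangle=\frac{n-m+2}{2^n}\cdot\frac{2n+1}{(n+m)(n+m+1)}.$$

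The first factor is at most $2^{1-m}$, since $j\le2^{j-1}$ for every integer $j$. The second is positive and at most $1/(2m)$, since

$$(n+m)(n+m+1)-2m(2n+1)=(n-m)(n-m+1)\ge0.$$

Both bounds are attained when $m\in\{n,n+1\}$. So $v_n$ attains the supremum defining $\varphi$ at $u_n$ and at $u_{n+1}$, and hence at their nonnegative combinations. Therefore

$$v_n\in\partial\varphi(x)\quad\text{for all }x\in\mathbb R_+u_n+\mathbb R_+u_{n+1}. \tag{6}$$

*The iterates.* Put $\sigma_1:=1$, $\sigma_{n+1}:=\frac{2n+3}{2n+2}\sigma_n$ and $p_n:=\sigma_nu_n$. Then

$$p_n-p_{n+1}=T_nv_n,\qquad T_n:=\frac{2^n\sigma_n}{(2n+1)(2n+2)}\to\infty.$$

Take $a_k=\frac12$, $\rho_k=2$, $\epsilon_k=0$ and $\delta_k=L$. Split the indices $k$ into consecutive blocks of lengths $N_n:=\lceil2^nT_n^2\rceil$, and let $\beta_k:=2LT_n/N_n$ on block $n$. Then (2) holds, because

$$\sum_k\frac{\beta_k}{\delta_k}=2\sum_nT_n=\infty,\qquad\sum_k\beta_k^2=4L^2\sum_n\frac{T_n^2}{N_n}\le4L^2.$$

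Start at $x_1=p_1$ and choose $g_k=v_n$ on block $n$. Then (5) becomes $x_{k+1}=x_k-(T_n/N_n)v_n$. By induction, block $n$ crosses the segment $[p_n,p_{n+1}]$ in $N_n$ equal steps, and (6) shows that each choice of $g_k$ is allowed. Hence $\{p_n\}$ is a subsequence of $\{x_k\}$.

*Failure of strong convergence.* From

$$\frac{n+2}{n+1}\le\Big(\frac{2n+3}{2n+2}\Big)^2\le\frac{n+1}{n}$$

we get $\frac{n+1}2\le\sigma_n^2\le n$. Thus $p_n(t)\to0$ for each $t>0$, so the only possible norm limit of $\{p_n\}$ is $0$. But $\|p_n\|^2=\sigma_n^2/(2n)\ge\frac14$. □

**Remark 3** The step of [15] that fails is the derivation of its equation (24). It treats $\langle z_{k_j}-x^*,\,P_S(x_{k_j})-x_{k_j}\rangle$ as negligible. The first vector is only known to tend to zero weakly, and the second is only known to be bounded.

**Example 2** *In $\mathbb R^2$ there is a problem satisfying (A1)–(A4) with $S=\{0\}$ such that, for all admissible parameters, $\|x_1\|\ge1$ implies $\|x_k\|\ge1$ for every $k$.*

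We modify the classical rotation example (see [8, Remark 4]) near the origin. Let $x^\perp$ be $x$ rotated by a right angle, and put

$$f(x,y):=\langle x^\perp,y\rangle+\max\{0,1-\|x\|\}\,(\|y\|-\|x\|).$$

This function is continuous and zero on the diagonal. It is convex in $y$, and Lipschitz in $y$ with constant $\|x\|+1$. So (A1), (A2) and (A4) hold.

Since $f(0,y)=\|y\|$ and $f(x,-x^\perp)=-\|x\|^2$, we have $S=\{0\}$. Assumption (A3) holds because $f(x,0)\le0$, and because $f(0,x)=0$ forces $x=0$.

If $\|x_k\|\ge1$, then $f(x_k,\cdot)$ is linear, so $g_k=x_k^\perp$ for any $\epsilon_k$. This vector is orthogonal to $x_k$, and (5) gives $\|x_{k+1}\|\ge\|x_k\|$. □

**Conclusion.** The strong convergence theorem of [15] does not hold as stated. For solvable problems satisfying (A1), (A2), (A3′) and (A4), inequality (3) and a truncation give weak convergence of the whole sequence, and hence strong convergence in finite dimensions. Example 1 shows that weak convergence cannot be improved to strong convergence in general. Example 2 shows that (A3′) cannot be replaced by (A3).
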